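# Squared symmetric FastICA attains the separation limit for nearly Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical comparisons suggest that FastICA improves when the absolute values in its symmetric objective function are replaced by squares, above all when the sources are hard to separate. We prove that, for nearly Gaussian sources and a rapidly oscillating nonlinearity matched to them, the squared symmetric estimator is optimal among all estimators. Each source is given a strength proportional to its negentropy and to the sample size. Separation is possible if any $m\ge2$ sources have total strength above $\binom m2$, and impossible if one of these inequalities is strictly reversed. These are Landau's inequalities for tournament scores. Squared symmetric FastICA attains the Cramér–Rao bound throughout this region. Outside it, the estimator still recovers every source that any method can recover. We also find the exact, strictly smaller regions of deflation-based and symmetric FastICA. Each of these can need twice as many observations, and the square is the only transformation that loses nothing. Finally, the same inequalities give the minimax region for unknown smooth densities.

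## I. Introduction

Let $x_1,\dots,x_n$ be independent observations from the independent component model
$$x=\mu+\Omega z,$$
where $\Omega$ is an invertible $p\times p$ matrix, $p\ge2$ is fixed, and $z$ has independent components with mean zero and variance one. Independent component analysis (ICA) seeks a matrix $\Gamma$ for which $\Gamma\Omega$ is a signed permutation. At the population level this is possible when at most one source is Gaussian [1]. That condition does not say how much non-Gaussianity a sample of size $n$ requires, or how it may be shared among the sources.

FastICA [2] whitens the data and then looks for orthogonal directions in which the mean of a function $G$ is large in absolute value. The directions are found one at a time or simultaneously. Miettinen, Nordhausen, Oja, Taskinen and Virta [3], following [4], studied the simultaneous version with squares in place of absolute values. They derived its limiting variances and compared the three methods numerically. No method won everywhere, but the squared version did best overall, with its largest gains over symmetric FastICA where separation is difficult. This leaves open whether the square is the right transformation, and whether some other estimator could do better in difficult cases.

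We answer both questions in a regime where separation is barely possible. With suitably normalized strengths $b_1,\dots,b_p$, the condition for separation is
$$\sum_{j\in T}b_j>\binom{|T|}2\qquad\text{for all }T\subset\{1,\dots,p\}\text{ with }|T|\ge2. \tag{1}$$
By the fractional form of Landau's theorem [5], [6], its non-strict version has a simple meaning. Each pair of sources must pay one unit for the rotation angle between them, the cost can be split in any way, and source $j$ has budget $b_j$. Deflation makes the source found first pay the whole unit. The squared symmetric estimator can use every split.

For fixed source distributions, limiting variances and efficiency bounds are given in [3] and [7]–[9]. Auddy and Yuan [10] obtain rates in growing dimension when the excess kurtoses stay away from zero. The closest earlier work on nearly Gaussian sources is that of Sokol, Maathuis and Falkeborg [11]. Their results indicate that identification is lost when Gaussian sources are contaminated at rate $n^{-1/2}$ or less. These papers do not give a sharp threshold.

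Several of our tools come from elsewhere. The lower bound uses the truncated second moment method, as in minimax testing [12] and all-or-nothing transitions [13]. Section V adapts Ermakov's optimal test weights [14] and the scaling argument behind Zolotarev's ideal metrics [15]. Characteristic functions were used for ICA in [16]. The comparison of deflation with joint estimation is analogous to that of successive and joint decoding in multiple-access channels [17].

Section II defines the estimators and the model. Section III states the optimality result, Section IV compares the estimators, and Section V treats unknown densities. The proofs are in the Appendix.

## II. FastICA estimators

### A. Three approaches

Let $\hat C$ be the sample covariance matrix with divisor $n$. For a unit vector $u$, write
$$x_{st,i}=\hat C^{-1/2}(x_i-\bar x),\qquad \hat\nu(u)=\frac1n\sum_{i=1}^nG(u^Tx_{st,i}).$$
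Each estimator has the form $\hat\Gamma=\hat U\hat C^{-1/2}$, where $\hat U=(\hat u_1,\dots,\hat u_p)^T$ is orthogonal.

- In the *deflation-based* estimator, $\hat u_j$ maximizes $|\hat\nu(u)|$ among unit vectors orthogonal to $\hat u_1,\dots,\hat u_{j-1}$.
- The *symmetric* estimator maximizes $\sum_j|\hat\nu(u_j)|$.
- The *squared symmetric* estimator maximizes $\sum_j\hat\nu(u_j)^2$.

All maxima are global, and the results hold for every choice of maximizer.

### B. Function G and the sources

Let $\omega=n^\alpha$ with $0<\alpha<1/2$, and let $y$ have the standard normal density $\phi$. The function $G=G_n$ is even. For constants $c,C>0$ we assume:

- **(G1)** $\mathrm E\,G(y)=\mathrm E\,y^2G(y)=0$ and $\mathrm E\,G(y)^2=1$.
- **(G2)** $\|G^{(k)}\|_\infty\le C\omega^k$ for $k=0,1,2,3$.
- **(G3)** If $y,y'$ are jointly standard normal with correlation $r$, then $R(r):=\mathrm E\,G(y)G(y')\le C\{\omega^2(1-|r|)\}^{-c}$.

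Thus $G$ resolves directions to within about $1/\omega$. Examples are $G(x)=G_0(\omega x)$, where $G_0=\sqrt2\sum_{k\ge1}a_k\cos kx$ is any smooth function with $\sum a_k^2=1$. An exponentially small correction enforces (G1), and $R(r)=\sum a_k^2e^{-k^2\omega^2(1-|r|)}$ up to exponentially small terms.

In Sections III and IV the source densities are
$$f_j=\phi\,(1+\nu_jG),\qquad \frac{n\nu_j^2}{2\log\omega}\to b_j\in[0,\infty). \tag{2}$$
They are standardized, and $\nu_j=\mathrm E\,G(z_j)$ may have either sign. Source $j$ has negentropy $(1+o(1))\nu_j^2/2$, and we call $b_j$ its *strength*. Its Fisher information $I_j$ satisfies $I_j-1=(1+o(1))\nu_j^2J$, where $J=\mathrm E\,G'(y)^2$.

To first order, $G'$ is proportional to the nonlinear part of every source's score function. Differences between the three estimators therefore come from the way they combine the components.

### C. Performance index

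For unit vectors let $\operatorname{dist}(u,u')=\min|u\pm u'|$. Let $e_1,\dots,e_p$ be the coordinate axes, and let $\hat\gamma_j^T$ be the rows of an estimator. Its error for source $k$ is
$$d_k=\min_j\operatorname{dist}\big(\Omega^T\hat\gamma_j/|\Omega^T\hat\gamma_j|,\ e_k\big).$$
The estimator *succeeds* if $\mathrm P(\max_kd_k\le\omega^{-1+\varepsilon})\to1$ for every $\varepsilon>0$. It *fails* if $\mathrm P(\max_kd_k\ge\omega^{-\varepsilon})\to1$ for every $\varepsilon>0$. Failure thus excludes every polynomial rate of convergence.

## III. Asymptotical properties

For $S\subset\{1,\dots,p\}$ put
$$\Phi(S)=\sum_{j\in S}b_j+\binom{p-|S|}2 .$$
Unless $b$ lies on one of finitely many hyperplanes, $\Phi$ has a unique maximizer $S^*$ among the sets with $|S|\ne p-1$. Condition (1) says exactly that this maximizer is $\{1,\dots,p\}$.

**Theorem 1.** *Assume (G1)–(G3) and (2), and let $S^*$ be unique.*

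*(i) The squared symmetric estimator satisfies $\mathrm P(d_k\le\omega^{-1+\varepsilon})\to1$ for all $k\in S^*$ and $\varepsilon>0$.*

*(ii) Let $\Omega$ be the identity on the coordinates in $S^*$ and a uniformly random orthogonal matrix on the others. Then every estimator, even one that knows the densities, satisfies*
$$\limsup_n\mathrm P(d_k\le\varepsilon)\le C_p\,\varepsilon\qquad\text{for all }k\notin S^*\text{ and }\varepsilon>0 .$$

*(iii) If (1) holds and $\Omega$ is the identity, then after a signed permutation of the rows of the squared symmetric estimator, the variables*
$$\sqrt{n(I_k+I_l-2)}\;\hat\gamma_{kl},\qquad k<l,$$
*converge jointly to independent standard normal variables.*

Here $I_k\to1$, so the variance in (iii) is equivalent to the Cramér–Rao bound $I_l/\{n(I_kI_l-1)\}$ of [7]. That bound tends to zero polynomially fast whenever $b_k+b_l>0$, including cases where (ii) rules out consistency. A variance calculation therefore cannot detect the threshold. Note also that the estimator uses neither $b$ nor $S^*$.

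## IV. Efficiency comparisons

We compare the square with all increasing transformations. Put
$$\hat b(u)=\frac{n\hat\nu(u)^2}{2\log\omega}.$$
Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. The *$\psi$-estimator* maximizes $\sum_j\psi(\hat b(u_j))$. The symmetric estimator corresponds to $\psi(x)=\sqrt x$, and the squared symmetric estimator to $\psi(x)=x$.

The manifold of orthonormal $k$-frames in $\mathbb R^m$ has dimension $q(k,m)=\binom m2-\binom{m-k}2$. Define
$$\mathcal P_m=\Big\{c\in[0,\infty)^m:\sum_{j\in A}c_j\le q(|A|,m)\text{ for all }A\Big\},\qquad M_\psi(m)=\max_{c\in\mathcal P_m}\sum_j\psi(c_j).$$

**Theorem 2.** *Assume (G1)–(G3) and (2). Each estimator below succeeds if all the inequalities listed for it hold, and fails if one of them is strictly reversed.*

*(i) (deflation-based) With $b_1\ge\dots\ge b_p$, the inequalities are $b_j>p-j$ for $j=1,\dots,p-1$.*

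*(ii) (symmetric) $\sum_{j\in T}\sqrt{b_j}>|T|\sqrt{(|T|-1)/2}$ for all $|T|\ge2$.*

*(iii) ($\psi$-estimator) $\sum_{j\in T}\psi(b_j)>M_\psi(|T|)$ for all $|T|\ge2$. For the squared symmetric estimator this is (1).*

**Corollary 1.** *The $\psi$-estimator succeeds for every $p$ and every $b$ satisfying (1) if and only if $\psi$ is linear, that is, if and only if it is the squared symmetric estimator.*

**Corollary 2.** *If $b$ satisfies (1), then both the deflation-based and the symmetric estimator succeed at $2b$. For neither estimator can the factor $2$ be reduced.*

Doubling $b$ corresponds to doubling the sample size. The following examples with $p=3$ show that the two classical regions are not nested, and that their union is smaller than (1).

| $b$ | deflation-based | symmetric | squared symmetric |
|---|---|---|---|
| $(1.1,\,1.1,\,1.1)$ | fails | succeeds | succeeds |
| $(2.1,\,1.1,\,0)$ | succeeds | fails | succeeds |
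| $(1.6,\,1.6,\,0)$ | fails | fails | succeeds |

## V. Unknown source densities

Region (1) is not tied to the form (2). Fix an integer $s\ge2$ and constants $L>0$ and $K\ge2$. Let $\mathcal F(\rho)$ consist of all densities with mean zero and variance one such that
$$f(x)\le Ke^{-x^2/K},\qquad \|(f-\phi)^{(s)}\|_2\le L,\qquad \|f'-\phi'\|_2\ge\rho .$$
For $r_1,\dots,r_p\ge0$, not all zero, put
$$\rho_j=r_j\Big(\frac{\log n}{n^2}\Big)^{\frac{s-1}{4s+1}},\qquad b_j=\frac52\pi^{3/2}(2s+3)\Big(\frac5{(4s+1)L^2}\Big)^{\frac5{2s-2}}r_j^{\frac{4s+1}{s-1}} .$$

To define the estimator, let $\lambda=\exp\sqrt{\log n}$ and $B_j=2b_j\log n/(4s+1)$. For $r_j>0$ let
$$t_j=\Big(\frac{(4s+1)L^2}{5\rho_j^2}\Big)^{\frac1{2s-2}},\qquad \kappa_j=\frac{5\sqrt\pi(2s+3)}{2(s-1)}\,\frac{n\rho_j^2}{t_j^3},$$
$$w_j(t)=\kappa_j\big\{(t/t_j)^2-(t/t_j)^{2s}-\lambda^{-2}\big\}_+ .$$
In this section $\omega=\max t_j$, so that $B_j/\log\omega\to b_j$. Let $w_0(t)$ equal $\kappa_0=1/(\lambda\sqrt\omega)$ for $\lambda\le|t|\le\omega$, vanish for $|t|\le\lambda/2$ and for $|t|\ge2\omega$, and be linear in between.

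Let $\hat\chi_u$ be the empirical characteristic function of the $u^Tx_{st,i}$, and let $\chi_0(t)=e^{-t^2/2}$. Put
$$Q_w(u)=\frac n2\int w\,|\hat\chi_u-\chi_0|^2-\frac12\int w,\qquad Q_{\rm low}(u)=n\omega^{-1/4}\int_{|t|\le\lambda}\frac{|\hat\chi_u-\chi_0|^2}{t^6}\,dt .$$
The estimator maximizes $\sum_jD(u_j)$ over orthogonal matrices, where
$$D=Q_{\rm low}+Q_{w_0}+V,\qquad V=\max_{i:\,r_i>0}(Q_{w_i}-B_i)_+ . \tag{3}$$
Up to a constant, each $Q$ is a weighted squared norm of the sample mean of $G_t(x)=e^{itx}-\chi_0(t)$. So (3) is a squared symmetric criterion in which each row chooses among at most $p+1$ function-valued nonlinearities.

**Theorem 3.** *Take suprema over $\mu$, $\Omega$ and $f_j\in\mathcal F(\rho_j)$, $j=1,\dots,p$.*

*(i) If (1) holds, the estimator (3) satisfies $\sup\mathrm P(\max_kd_k>n^{-2/(4s+1)+\varepsilon})\to0$ for every $\varepsilon>0$.*

*(ii) If one inequality in (1) is strictly reversed, then*
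$$\liminf_n\,\inf_{\hat\Gamma}\,\sup\mathrm P(\max_kd_k>\varepsilon)\ge1-C_p\,\varepsilon\qquad\text{for every }\varepsilon>0 .$$

Rapid oscillation is not assumed in Theorem 3. It appears in the proof because it describes the least favourable sources.

## VI. Conclusions

The role of the square has a short explanation. The apparent strengths that sampling noise can produce in $m$ orthogonal directions fill the polytope $\mathcal P_m$. The sum of the strengths is constant on the outer face of this polytope. A nonlinear $\psi$ favours some points of such a face, and then prefers noise to true sources lying just beyond other points.

The results concern fixed $p$, global maximizers and nonlinearities that change with $n$. They do not cover the boundaries of the regions or the convergence of fixed-point algorithms. For fixed sources and a fixed nonlinearity such as *tanh*, none of the three estimators is uniformly best [3].

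## Appendix

### A. Notation and two lemmas

In both models $\log\omega\asymp\log n$. The number $\lambda=\exp\sqrt{\log n}$ exceeds every power of $\log n$ and is $\omega^{o(1)}$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $u^{(k)}$ for the $k$th coordinate of $u$. Inequalities between random quantities hold with probability tending to one.

When analysing our estimators we may take $\mu=0$ and $\Omega=I$, by affine equivariance. Then
$$\|\hat C^{-1/2}-I\|+|\bar z|\le\varepsilon_n:=n^{-1/2}\log n=o(1/\omega).$$

For functions $F$ and symmetric kernels $k$ bounded by $M$, we use
$$\Big|n^{-1/2}\sum_i\{F(z_i)-\mathrm EF\}\Big|\lesssim(\mathrm EF^2)^{1/2}\sqrt{\log n}+\frac{M\log n}{\sqrt n}+\frac1n, \tag{4}$$
$$\Big|n^{-1}\sum_{i<l}\tilde k(z_i,z_l)\Big|\lesssim(\mathrm Ek^2)^{1/2}\log n+\frac{M\log^{3/2}n}{\sqrt n}+\frac1n . \tag{5}$$
Here $\tilde k$ is $k$ centered in each argument. Bound (4) is Bernstein's inequality. Bound (5) follows from its version for degenerate U-statistics [18, Proposition 2.3]: the left side exceeds $C\{(\mathrm Ek^2)^{1/2}x+Mx^{3/2}/\sqrt n\}$ with probability at most $Ce^{-x}$. Our families have bounded parameter sets of fixed dimension and polynomial Lipschitz constants. A union bound over a net of polynomial size therefore makes (4) and (5) uniform in the parameters.

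Two unit vectors are *aligned* if their distance is at most $\lambda^2/\omega$. For an orthogonal matrix $U$, let $A(U)$ be the set of $k$ such that $e_k$ is aligned with a row. This matches axes and rows one to one. The other $p-|A(U)|$ rows are called *free*.

**Lemma 1.** *Let $y_1,\dots,y_n$ be independent standard normal vectors, and let $X(u)\ge0$ be a function of $(u^Ty_i)_{i\le n}$. Suppose that for all fixed $x,\eta>0$,*
$$\mathrm P(X(u)\ge x)\le\omega^{-x+o(1)},\qquad\sup_{|u-u'|\le\omega^{-1-\eta}}\big|\sqrt{X(u)}-\sqrt{X(u')}\big|=o_P(1).$$
*Then $X(u)=o_P(1)$ uniformly over vectors aligned with an axis. Uniformly over $U$ with $m$ free rows, the sum of $X$ over any $k$ free rows is at most $q(k,m)+o_P(1)$. If all rows of $U$ are within $\omega^{-\zeta}$ of axes, where $0<\zeta<1$, the bound improves to $(1-\zeta)q(k,m)+o_P(1)$.*

*Proof.* By orthogonality, $k$ free rows lie within $C\lambda^2/\omega$ of a $k$-frame in an $m$-dimensional coordinate subspace. The set of such frames has an $\omega^{-1-\eta}$-net of orthonormal frames of size at most $\omega^{q(k,m)+C\eta}$. At a net point the $k$ values of $X$ are independent, so their sum exceeds $x$ with probability at most $\omega^{-x+o(1)}$. Apply a union bound, use the continuity assumption, and let $\eta\downarrow0$. The other two assertions follow in the same way from nets of sizes $\omega^{C\eta}$ and $\omega^{(1-\zeta)q(k,m)+C\eta}$. ∎

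For the second lemma, let $h_1,\dots,h_m$, $m\ge2$, be independent random functions such that each $\phi(1+h_j)$ is a density. Draw these functions once, draw $n$ source vectors, and mix them by $U^T$. The resulting law $P_U$ has density
$$\mathcal L_U=\prod_j\Lambda_j(u_j),\qquad\Lambda_j(u)=\mathrm E_{h_j}\prod_i\{1+h_j(u^Ty_i)\},$$
with respect to the law $P_0$ of a standard normal sample.

**Lemma 2.** *Assume the following, with (a) and (b) holding uniformly over realizations $h,h'$.*

*(a) $n\|h_j\|_\infty^3\to0$.*

*(b) $n\,\mathrm E\,h_j(u^Ty)h_l'(u'^Ty)\to0$, uniformly over $u,u'$ that are not aligned.*

*(c) Under $P_U$, $\log\Lambda_j(u_j)\le(b_j+o_P(1))\log\omega$.*

*(d) $\sum_{j\in A}b_j<q(|A|,m)$ for every nonempty $A$.*

*Then $\int P_U\,d\pi(U)-P_0\to0$ in total variation, for every fixed probability $\pi$ with bounded density relative to Haar measure. If $U$ is uniformly random, every estimator has $\limsup_n\mathrm P(d_k\le\varepsilon)\le C\varepsilon$ for each $k$.*

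*Proof.* Let $\bar{\mathcal L}_U$ be $\mathcal L_U$ times the indicator that $\Lambda_j(u_j)\le\omega^{b_j+\eta}$ for all $j$. By (c), $\mathrm E_0\bar{\mathcal L}_U\to1$.

Given $U$ and $U'$, let $A$ index the rows of $U$ that are aligned with a row of $U'$. Then
$$\mathrm E_0\bar{\mathcal L}_U\bar{\mathcal L}_{U'}\le\omega^{\sum_A(b_j+\eta)}\,\mathrm E_{h,h'}\Big[\mathrm E\prod_{j\notin A}\{1+h_j(u_j^Ty)\}\prod_l\{1+h_l'(u_l'^Ty)\}\Big]^n .$$
Expand the product. Linear terms, and products of two terms from the same frame, have mean zero. The other products of two terms have mean $o(1/n)$ by (b). All higher terms are $o(1/n)$ by (a). The $n$th power is thus $1+o(1)$.

If $U,U'$ are drawn independently from $\pi$, a given $A$ has probability $O((\lambda^2/\omega)^{q(|A|,m)})$. For small $\eta$, condition (d) shows that nonempty sets $A$ contribute $o(1)$. Hence $\int\bar{\mathcal L}_U\,d\pi\to1$ in $L^2(P_0)$. Since $\mathcal L_U-\bar{\mathcal L}_U\ge0$ has mean $o(1)$, the first claim follows.

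Now partition the orthogonal group into finitely many cells of positive measure and diameter at most $\varepsilon$. By the first claim, the data and the cell containing $U$ are asymptotically independent in total variation. A guess independent of $U$ lies within $3\varepsilon$ of $\pm u_k$ with probability $O(\varepsilon^{m-1})$. Apply this to each row of the estimator. ∎

### B. Proofs of Theorems 1 and 2

By (G1) and Mehler's formula, $R$ is a power series with nonnegative coefficients in the even powers $r^4,r^6,\dots$. It satisfies $R(1)=1$, $R'(1)=J$ and $R''(1)=\mathrm EG''(y)^2\lesssim\omega^4$. Convexity and (G3) give
$$0\le R(r)\le1-c\min\{1,\omega^2(1-|r|)\},\qquad J\asymp\omega^2 . \tag{6}$$

Couple each $z_i$ with a standard normal vector $y_i$ so that $\mathrm P(z_i\ne y_i)\lesssim\nu:=\max|\nu_j|$. Put $Y=\sqrt n\,\hat\nu$ and $Y^0(u)=n^{-1/2}\sum_iG(u^Ty_i)$.

**Lemma 3.** *For some $c>0$, uniformly in $u$,*
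$$Y(u)=Y^0(u)+\sum_k\sqrt n\,\nu_kR(u^{(k)})+O_P(n^{-c}).$$

*Proof.* We have $u^Tx_{st,i}=v^Tz_i-t$ with $|v-u|+|t|\lesssim\varepsilon_n$. For deterministic parameters of this kind, $G(v^Tz-t)-G(u^Ty)$ is bounded and has second moment $O(\omega^2\varepsilon_n^2+\nu)$. By (4), its centered empirical process is uniformly $O_P(n^{-c})$.

Expanding the density of $z$, we find that its mean is
$$\mathrm EG(v^Ty-t)+\sum_k\nu_k\mathrm E\,G(y^{(k)})G(v^Ty-t)+O(\nu^2).$$
The first term is $O(\varepsilon_n^2)$. Indeed, expand the normal density of $v^Ty-t$ in its two parameters, and use that $G$ is bounded and orthogonal to quadratics. The expectation multiplying $\nu_k$ is $R(u^{(k)})+O(\omega\varepsilon_n)$. ∎

Let $X=(Y^0)^2/(2\log\omega)$. By (4), $\sup X=O_P(1)$ and
$$\big|\sqrt{X(u)}-\sqrt{X(u')}\big|\lesssim\omega|u-u'|+o(1). \tag{7}$$
Bernstein's inequality with variance one gives the tail bound needed in Lemma 1. Lemmas 1 and 3, together with (G3), now yield uniformly
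$$\hat b(u)=o_P(1)+\begin{cases}b_kR(u^{(k)})^2&\text{if $u$ is aligned with }e_k,\\ X(u)&\text{if $u$ is aligned with no axis.}\end{cases} \tag{8}$$
In both cases $\hat b(u)\ge X(u)-o_P(1)$.

The deterministic functions $h_j=\nu_jG$ satisfy (a)–(c) of Lemma 2. Condition (a) is immediate, and (b) follows from (G3). For (c), the log-likelihood has mean $n\nu_j^2/2+o(1)$ and variance $O(\log n)$.

**Lemma 4.** *Let $m\ge2$, $c\in\mathcal P_m$ and $\varepsilon>0$. With probability tending to one, each $m$-dimensional coordinate subspace has an orthonormal basis with $X(u_j)\ge c_j-\varepsilon$ for all $j$.*

*Proof.* Consider sources (2) with strengths $(1-\eta)c$, for small $\eta>0$. If $X$ is computed from a sample with law $P_U$, the rows of $U$ have the stated property with probability tending to one. These strengths satisfy (d). Lemma 2 therefore transfers the existence of such a basis to $P_0$. ∎

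**Proof of Theorem 2 (ii) and (iii).** Put $\Phi_\psi(S)=\sum_{j\in S}\psi(b_j)+M_\psi(p-|S|)$, with $M_\psi(0)=M_\psi(1)=0$. By (8) and Lemma 1, uniformly in $U$,
$$\sum_j\psi(\hat b(u_j))\le\Phi_\psi(A(U))+o_P(1). \tag{9}$$
Conversely, take the axes in $S$ and complete them with a basis from Lemma 4. This gives
$$\max_U\sum_j\psi(\hat b(u_j))\ge\max_S\Phi_\psi(S)-o_P(1). \tag{10}$$
Thus $A(\hat U)$ maximizes $\Phi_\psi$ with probability tending to one.

If the inequalities in (iii) hold, it follows that $|A(\hat U)|\ge p-1$. By orthogonality, every row is then within $C\lambda^2/\omega$ of an axis, so the estimator succeeds.

If one inequality is strictly reversed, no set with $|S|\ge p-1$ maximizes $\Phi_\psi$. Consider matrices whose rows are all within $\omega^{-\zeta}$ of axes. For them, Lemma 1 replaces $\mathcal P_m$ by $(1-\zeta)\mathcal P_m$ in (9). This strictly lowers $M_\psi(m)$ for $m\ge2$. By (10), no such matrix is a maximizer. Since $\zeta$ is arbitrary, the estimator fails.

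Finally, $\mathcal P_m$ contains the vector with all coordinates $(m-1)/2$, and its coordinate sums are at most $\binom m2$. For concave $\psi$ we therefore have $M_\psi(m)=m\psi((m-1)/2)$. This gives (ii) and (1). ∎

**Proof of Theorem 2 (i).** Let $E_\zeta$ be the event that all rows of $\hat U$ are within $\omega^{-\zeta}$ of axes. Suppose that the first $i-1$ rows are within $o_P(1/\omega)$ of distinct axes, where $i<p$. Let $\beta$ be the largest strength among the remaining axes.

The feasible sphere at step $i$ is within $o_P(1/\omega)$ of the sphere spanned by those axes. Apply (7), (8), and Lemma 4 with $c=(p-i,0,\dots,0)$. This gives
$$\hat b(\hat u_i)\ge\max(\beta,p-i)-o_P(1).$$
If $\hat u_i$ is free, Lemma 1 bounds $\hat b(\hat u_i)$ by $p-i+o_P(1)$, and on $E_\zeta$ by $(1-\zeta)(p-i)+o_P(1)$. So if $\beta>p-i$, or if $E_\zeta$ occurs, $\hat u_i$ is aligned with a remaining axis $e_k$. Then (8) and (6) force $b_k=\beta\ge p-i$ and $\operatorname{dist}(\hat u_i,e_k)=o_P(1/\omega)$.

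Induction proves success when $b_j>p-j$ for all $j<p$. It also proves $\mathrm P(E_\zeta)\to0$ when some $b_j<p-j$. ∎

**Proof of Theorem 1.** For linear $\psi$, (9) and (10) show that $A(\hat U)$ maximizes $\Phi$. Hence either $A(\hat U)=S^*$, or $|A(\hat U)|=p-1$ and $S^*$ is the full set. Both cases give (i).

For (ii), let $T$ be the complement of $S^*$, with $m=|T|\ge2$. For nonempty $A\subset T$ we have $\Phi(S^*\cup A)<\Phi(S^*)$. This includes sets of size $p-1$, whose value is at most that of the full set. The inequality is precisely (d). The coordinates in $S^*$ are independent of the rest, so Lemma 2 applies.

For (iii), at least $p-1$ strengths are positive. By (8)–(10) and (6), their axes are within $o_P(1/\omega)$ of rows of $\hat U$. After a signed permutation, $\hat U=e^\Theta$ with $\Theta=(\theta_{kl})$ antisymmetric and $\omega\|\Theta\|=o_P(1)$.

Put $Z=\omega\sqrt{\log\omega}\,\|\Theta\|$ and $\zeta_{kl}=n^{-1/2}\sum_iG'(y_i^{(k)})y_i^{(l)}$ for $k\ne l$. By (G1) and Gaussian integration by parts, the $\zeta_{kl}$ are centered and uncorrelated, with variance $J$. By (G2), the $\zeta_{kl}/\sqrt J$ are asymptotically independent standard normal variables.

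On the sphere, derivatives of $Y^0$ of order $j\le3$ are centered sums whose $L^a$ norms are $O(\omega^j)$ for every fixed $a$. Sobolev embedding on a rescaled cap of radius $1/\omega$ shows that the Hessian is $O_P(\omega^2)$ on that cap. Lemma 3 and Taylor expansion give $Y(e_k)=\sqrt n\nu_k+O_P(1)$ and
$$Y(\hat u_k)-Y(e_k)=\sum_{l\ne k}\Big(\theta_{kl}\zeta_{kl}-\tfrac12\sqrt n\,\nu_kJ\theta_{kl}^2\Big)+o_P\Big(\frac{1+Z^2}{\sqrt{\log n}}\Big).$$
Consequently $\sum_k\{Y(\hat u_k)^2-Y(e_k)^2\}$ equals
$$\sum_{k<l}\Big\{2\sqrt n(\nu_k\zeta_{kl}-\nu_l\zeta_{lk})\theta_{kl}-nJ(\nu_k^2+\nu_l^2)\theta_{kl}^2\Big\}+o_P(1+Z^2).$$
The same expansion holds uniformly on every neighbourhood of the identity of radius $o(1/\omega)$. By (1), each quadratic coefficient is of order $\omega^2\log\omega$. Hence $Z=O_P(1)$ and
$$\theta_{kl}=\frac{\nu_k\zeta_{kl}-\nu_l\zeta_{lk}}{\sqrt n\,J(\nu_k^2+\nu_l^2)}+o_P\Big(\frac1{\omega\sqrt{\log\omega}}\Big).$$
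Since $\hat\gamma_{kl}=\theta_{kl}+O_P(\|\Theta\|^2+n^{-1/2})$, (iii) follows. ∎

**Proof of Corollary 1.** Only necessity remains. Let $\Pi_m$ be the face of $\mathcal P_m$ on which $\sum c_j=\binom m2$. For $c\in\Pi_m$, the vector $(1+\eta)c$ satisfies (1) with $p=m$. Success for all $\eta>0$ implies, by Theorem 2, that $\sum\psi(c_j)=M_\psi(m)$ throughout $\Pi_m$.

For $m\ge3$, the coordinates $c_1,c_2$ vary independently near any relative interior point of $\Pi_m$. There, for small $t$,
$$\psi(c_1+t)-\psi(c_1)=\psi(c_2)-\psi(c_2-t).$$
So the increments of $\psi$ are locally independent of $c_1$, and by continuity $\psi$ is locally affine. Since $c_1$ ranges over $(0,m-1)$, $m$ is arbitrary and $\psi(0)=0$, the function $\psi$ is linear. ∎

**Proof of Corollary 2.** Under (1), the $m$th smallest strength exceeds $(m-1)/2$ for $m\ge2$. So $2b$ satisfies Theorem 2 (i).

In a set $T$ of size $m$, the $k$ smallest strengths sum to at least $0+1+\dots+(k-1)$, strictly so for $k\ge2$. Weak majorization and concavity give
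$$\sum_{j\in T}\sqrt{b_j}>\sum_{k=0}^{m-1}\sqrt k\ge\tfrac12m\sqrt{m-1}.$$
So $2b$ satisfies Theorem 2 (ii).

For equal strengths, the thresholds of (1) and of deflation are $(p-1)/2$ and $p-1$. For $p=2$ with one Gaussian source, those of (1) and of the symmetric estimator are $1$ and $2$. ∎

### C. Proof of Theorem 3 (ii)

The definitions give $n\asymp\omega^{2s+1/2}\sqrt{\log n}$, $t_j\asymp\omega$ and $\kappa_j\asymp\sqrt{\log n/\omega}$. The weight $w_j$ is supported on $t_j/\lambda\le|t|\le t_j$. Direct integration gives
$$\frac{\int t^2w_j}{2\sqrt\pi\,n}\sim\rho_j^2,\qquad\frac{\int t^{2s}w_j}{2\sqrt\pi\,n}\sim L^2,\qquad\frac{\sqrt\pi}4\int w_j^2\sim B_j, \tag{11}$$
and substitution gives
$$\pi n\kappa_j\big(\rho_j^2/t_j^2-L^2/t_j^{2s}\big)=2B_j . \tag{12}$$

Fix $j$ with $r_j>0$ and drop the index. Let $\Delta=n^{-2}$. Let $H(x)$ be the finite vector with entries $\sqrt{2\Delta w(t)}\cos tx$ and $\sqrt{2\Delta w(t)}\sin tx$, for $t\in\Delta\mathbb N$ in the support of $w$. Then $|H(x)|^2$ is a constant $\tau\asymp\sqrt{\omega\log n}$, and $\mathrm EH(y)$ is negligible.

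In the complex exponential basis, $\Sigma=\mathrm EH(y)H(y)^T$ has entries $\Delta\sqrt{w(t)w(t')}\,\chi_0(t-t')$. Therefore
$$\operatorname{tr}\Sigma=\tau,\qquad\|\Sigma\|\lesssim\kappa\to0,\qquad\|\Sigma\|_F^2\sim\sqrt\pi\int w^2\sim4B .$$

Call a vector $g$ *good* if $|g|\le n^2$ and $\sup_x|g^TH(x)|\le C\tau\log n$. A standard normal vector is good with probability tending to one, by a union bound over a grid in one period of $H$. Since $s\ge2$,
$$(\tau\log n)^3/\sqrt n\to0 . \tag{13}$$
For a scalar sample $y_1,\dots,y_n$ write $W=n^{-1/2}\sum_iH(y_i)$.

*The prior.* Let $h=g^TH/\sqrt n$ with $g$ standard normal, and let $\delta(t)=\int e^{itx}\phi(x)h(x)\,dx$. Then
$$\mathrm E|\delta(t)|^2=n^{-1}\sum_{t'\in\Delta\mathbb Z}\Delta w(t')e^{-(t-t')^2},\qquad\big|\mathrm E\,\delta(t)\overline{\delta(t')}\big|\lesssim\frac\kappa ne^{-(t-t')^2/4}.$$
By Plancherel's theorem and (11), $\|(\phi h)'\|_2^2$ and $\|(\phi h)^{(s)}\|_2^2$ have means equivalent to $\rho^2$ and $L^2$. Their relative variances are $O(1/\omega)$.

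Condition on $g$ being good and on both norms being within a factor $1+o(1)$ of these values. This event has probability tending to one. The first three moments of $\phi h$, of orders $0,1,2$, are negligible. A negligible smooth correction with fixed compact support therefore makes $\phi(1+h)$ a standardized density. It affects none of the estimates below.

Condition (a) of Lemma 2 follows from (13). If $u,u'$ are not aligned and $t,t'$ are frequencies of two such functions, then $|tu+t'u'|\gtrsim\lambda$. This gives (b).

*Condition (c).* Let $\hat\Sigma=n^{-1}\sum_iH(y_i)H(y_i)^T$, which has trace $\tau$. Expanding the logarithms and using (13),
$$\Lambda\le(1+o(1))\,\mathrm E_g\exp\big(g^TW-\tfrac12g^T\hat\Sigma g\big),$$
where $g$ is now unconditioned. Gaussian integration and $\log(1+x)\ge x-x^2/2$ give
$$2\log\Lambda\le-\tau+\tfrac12\|\hat\Sigma\|_F^2+W^T(I+\hat\Sigma)^{-1}W+o(1). \tag{14}$$

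Now let the sample have density $\phi(1+h)$, with $h$ drawn from the prior. Then $\|\hat\Sigma-\Sigma\|_F=O_P(\tau^2\log n/\sqrt n)$. Up to a negligible term, $W=\Sigma g+W_c$, where $W_c$ is a centered sum given $g$. Its covariance differs from $\Sigma$ by $o(1)$ in trace norm. In particular $|W|^2=O_P(\tau)$, and by (13) we may replace $\hat\Sigma$ by $\Sigma$ in (14).

Put $P=(I+\Sigma)^{-1}$. The quadratic form $W_c^TPW_c$ has mean $\operatorname{tr}P\Sigma+o(1)$ and variance $O(\|\Sigma\|_F^2+\tau^2/n)$. Likewise $g^T\Sigma P\Sigma g=\operatorname{tr}P\Sigma^2+O_P(\sqrt{\log n})$, and the cross term is $O_P(\sqrt{\log n})$. Since $\operatorname{tr}P(\Sigma+\Sigma^2)=\tau$, we obtain $\log\Lambda\le B+o_P(\log n)$. This is (c).

*Conclusion.* Choose $T$ minimal under inclusion with $\sum_Tb_j<\binom{|T|}2$. Subtracting the inequalities $\sum_{T\setminus A}b_j\ge\binom{|T\setminus A|}2$ gives (d) on $T$.

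For $j\in T$ use the prior above, built with $(1+\eta)\rho_j$ and $(1-\eta)L$, and take $h_j=0$ if $r_j=0$. These priors are supported on $\mathcal F(\rho_j)$, and (d) persists for small $\eta$. Give the other sources any admissible densities and apply Lemma 2. ∎

The next lemma is needed for the upper bound.

**Lemma 5.** *For a standard normal scalar sample, let*
$$N^0=\tfrac12\int w(t)\Big\{\Big|n^{-1/2}\sum_i\big(e^{ity_i}-\chi_0(t)\big)\Big|^2-1\Big\}dt .$$
*Then $\mathrm P\{(N^0)_+^2\ge4Bx\log\omega\}\le\omega^{-x+o(1)}$ for every fixed $x>0$.*

*Proof.* Let $E$ be the event that $|W|\le\sqrt\tau\log n$ and $\max|y_i|\le\log n$. By the bounded differences inequality and normal tails, its complement has negligible probability. On $E$, Riemann approximation gives $N^0=(|W|^2-\tau)/2+o(1)$.

Fix $\beta>0$, and take the constant in the definition of a good vector large enough. On $E$, a vector with law $N(\sqrt\beta W,I)$ is good with probability at least $1/2$. Hence
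$$e^{\beta|W|^2/2}1_E\le2\,\mathrm E_g\big[e^{\sqrt\beta g^TW};\ g\text{ good}\big].$$
For good $g$, (13) gives $\mathrm E_0e^{\sqrt\beta g^TW}=\exp\{\beta g^T\Sigma g/2+o(1)\}$. Thus
$$\mathrm E_0[e^{\beta N^0};E]\le3e^{-\beta\tau/2}\det(I-\beta\Sigma)^{-1/2}=e^{\beta^2B+o(\log n)}.$$
Apply Markov's inequality with $\beta=\sqrt{x/b}$. ∎

### D. Proof of Theorem 3 (i)

All bounds below are uniform over the densities. Let $\chi_k=\chi_0+\delta_k$ be the characteristic function of source $k$, and let $\chi$ be that of $z$. The class $\mathcal F(0)$ is compact in $L^1$ and has uniformly bounded moments. Hence, uniformly over the class,
$$1-t^2\le|\chi_k(t)|^2\le1-c\min(1,t^2),\qquad\lim_{|t|\to\infty}\chi_k(t)=0 .$$
Also $\int(1+t^2)|\chi_k|^2\le C$.

For an orthogonal matrix $U$ put
$$a_k=\min_j\operatorname{dist}(u_j,e_k),\qquad\ell_k=n\kappa_0\int_{|t|\le\omega}\min(1,a_k^2t^2)\,|\delta_k(t)|^2dt .$$
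Let $\ell_k'$ be the part of $\ell_k$ that comes from $|t|\le\lambda$. Steps 1–3 prove that, uniformly in $U$,
$$\sum_j(Q_{\rm low}+Q_{w_0})(u_j)-\sum_k(Q_{\rm low}+Q_{w_0})(e_k)\le-c\sum_k\ell_k+o(1). \tag{15}$$
Steps 4 and 5 then treat $V$.

*Step 1: low frequencies.* Write $\|F\|_*^2=\int_{|t|\le\lambda}|F|^2t^{-6}dt$. Then $\|F(r\,\cdot)\|_*\le|r|^{5/2}\|F\|_*$ for $|r|\le1$.

On the ball of radius $\lambda$, the joint empirical characteristic function of the whitened sample differs from $\chi$ by at most $n^{-1/2+o(1)}$, and so do its derivatives up to order three. This follows from (4), truncation at $\log n$, and the bound $\varepsilon_n$.

Subtract from this empirical function the product of its marginals. The difference vanishes on the axes. By whitening, it also vanishes at the origin together with its first two derivatives. Its value at $tu$ is therefore at most $n^{-1/2+o(1)}|t|^3a(u)$, where $a(u)=\min_k\operatorname{dist}(u,e_k)$.

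Put $\sigma_k=\|\hat\chi_{e_k}-\chi_0\|_*$. Telescoping the product of the marginals gives, for some $\eta_n=n^{-1/2+o(1)}$,
$$\|\hat\chi_u-\chi_0\|_*\le\sum_k|u^{(k)}|^{5/2}\sigma_k+\eta_na(u),\qquad\big|\sigma_k-\|\delta_k\|_*\big|\le\eta_n .$$
Cauchy–Schwarz and orthogonality give
$$\Big(\sum_k|u^{(k)}|^{5/2}\sigma_k\Big)^2\le\sum_k|u^{(k)}|^3\sigma_k^2,\qquad\sum_j|u_j^{(k)}|^3\le1-\frac{a_k^2}2,\qquad\sum_j|u_j^{(k)}|^{5/2}a(u_j)\lesssim a_k .$$
Squaring and summing, we get $\sum_j\|\hat\chi_{u_j}-\chi_0\|_*^2\le\sum_k(1-a_k^2/4)\sigma_k^2+C\eta_n^2$. Thus $Q_{\rm low}$ contributes at most
$$-\tfrac18n\omega^{-1/4}\sum_ka_k^2\|\delta_k\|_*^2+o(1)$$
to the left side of (15). Since $\ell_k'\le n\kappa_0\lambda^8a_k^2\|\delta_k\|_*^2$, this absorbs any fixed multiple of $\sum\ell_k'$.

*Step 2: decomposition at high frequencies.* Let $w$ be $w_0$ or one of the $w_i$. Put $v=\hat C^{-1/2}u$ and $\xi(\theta)=n^{-1/2}\sum_i\{e^{i\theta^Tz_i}-\chi(\theta)\}$. On the support of $w$ the function $\chi_0$ is negligible, and centering the data changes only a phase. Up to a negligible error,
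$$Q_w(u)=\mu_w(v)+l_w(v)+N_w(v),$$
where
$$\mu_w=\frac n2\int w|\chi(tv)|^2,\qquad l_w=\sqrt n\int w\,\overline{\chi(tv)}\,\xi(tv),\qquad N_w=\frac12\int w\{|\xi(tv)|^2-1\}.$$

Up to $O(\max w)$, $N_w$ is the U-statistic in (5) for the kernel $k_w(v^T(z-z'))$, where $k_w(x)=\int w(t)e^{itx}dt$. The Gaussian envelope and Plancherel's theorem bound the $L^2$ norm of this kernel by $C\|w\|_2$. They bound the $L^2$ norm of its gradient in $v$ by $C\omega\|w\|_2$. Hence, uniformly,
$$N_{w_0}=o(1),\qquad|N_{w_i}|\lesssim\log^2n,\qquad|N_{w_i}(v)-N_{w_i}(v')|\lesssim\omega|v-v'|\log^2n+o(1). \tag{16}$$

Let $u^{(k)}$ be a coordinate of largest modulus, which we may take to be positive. Put
$$\tilde v=\big(v^{(l)}/v^{(k)}\big)_{l\ne k},\qquad\pi_v(t)=\prod_{l\ne k}\chi_l(t\tilde v^{(l)}),\qquad w^v(t)=w(t/v^{(k)})/v^{(k)} .$$
A change of variables gives $\mu_w(v)=\frac n2\int w^v|\chi_k|^2|\pi_v|^2$. It also shows that $l_w(v)$ is the empirical process in (4) for
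$$F_v(z)=\sqrt n\int w^v\,\overline{\chi_k\pi_v}\;e^{itz^{(k)}}e^{it\tilde v^Tz^{(-k)}}dt,\qquad\|F_v\|_\infty\lesssim\sqrt n\max w .$$
Here $z^{(-k)}$ collects the other coordinates. We bound second moments of such functions by conditioning on $z^{(-k)}$, using the bounded density of $z^{(k)}$, and applying Plancherel's theorem.

*Step 3: the weight $w=w_0$.* The integrals above are supported on $c\lambda\le|t|\le3\omega$, where $\chi_k$ may be replaced by $\delta_k$. Frequencies above $\omega$ contribute $o(1)$, because smoothness gives
$$n\kappa_0\int_{|t|>\omega}|\delta_k|^2\lesssim\sqrt{\log n}/\lambda .$$
Also $n\kappa_0\varepsilon_n^2\int t^2|\chi_k|^2\to0$. Fix a small constant $a_0<p^{-1/2}$, and write $v_k^0=\hat C^{-1/2}e_k$.

Suppose first that a row $u$ has $a=|u-e_k|\le a_0$. Then $a=a_k$, and the $k$th coordinates of $v$ and $v_k^0$ differ by $O(a^2+\varepsilon_n^2)$. It follows that
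$$|w^v-w^{v_k^0}|\lesssim\kappa_0(a^2+\varepsilon_n^2),\qquad|\pi_v|^2-|\pi_{v_k^0}|^2\le-c\min(1,a^2t^2)+C\varepsilon_n^2t^2 .$$
On the support, $a^2\le\max(a_0^2,C\lambda^{-2})\min(1,a^2t^2)$. For small $a_0$ we obtain
$$\mu_w(v)-\mu_w(v_k^0)\le-c\ell_k+C\ell_k'+o(1).$$
The factors multiplying $\overline{\chi_k}e^{itz^{(k)}}$ in $F_v$ and $F_{v_k^0}$ differ in mean square by at most $Cn\kappa_0^2\{\min(1,a^2t^2)+\varepsilon_n^2t^2\}$. Hence $\mathrm E(F_v-F_{v_k^0})^2\lesssim\kappa_0(1+\ell_k)$.

Suppose next that $u$ is farther than $a_0$ from every axis. Its largest coordinate $k$ then has $a_k>a_0$, by orthogonality. Moreover $\pi_v\to0$ uniformly on the support. Hence $\mu_w(v)=o(1+\ell_k)$ and $\mathrm EF_v^2\lesssim\kappa_0(1+\ell_k)$.

Finally, every axis with $a_k>a_0$ satisfies $\mu_w(v_k^0)\ge c\ell_k-C\ell_k'-o(1)$ and $\mathrm EF_{v_k^0}^2\lesssim\kappa_0(1+\ell_k)$.

By (4), the linear terms contribute $o(1+\sum\ell_k)$ in total. Adding these bounds, (16) and Step 1 proves (15).

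*Step 4: strong and weak sources.* For $w=w_i$, smoothness and the lower end of the support give
$$\mu_w(v)\lesssim n\kappa_i(\lambda/\omega)^{2s}=\omega^{o(1)},\qquad\mathrm EF_v^2\le\kappa_i\,\omega^{o(1)} .$$
Thus $l_{w_i}=o(1)$ and $0\le V\le\omega^{o(1)}$ uniformly. From now on let $U=\hat U$. Comparison with the identity and (15) give $\ell_k\le\omega^{o(1)}$.

Call source $k$ *strong* if $\|f_k'-\phi'\|_2\ge\omega^{-1/2}$, and *weak* otherwise. A strong source has $\int_{|t|\le\omega}t^2|\delta_k|^2\gtrsim1/\omega$, so
$$\ell_k\ge\omega^{3-o(1)}\min(a_k^2,\omega^{-2}).$$
Therefore $a_k\le\omega^{-4/3}$. The formula for $\mu_w$ and (16) show that the corresponding row has $V(u)=V(e_k)+o(1)$. All other rows lie within $C\omega^{-4/3}$ of the span of the weak axes.

A weak source has $\|f_k-\phi\|_1\le\omega^{-1/3}$, by the Gaussian envelope and Cauchy–Schwarz on $[-\log n,\log n]$. Couple the weak coordinates with those of a standard normal vector $y$, with disagreement probability $O(\omega^{-1/3})$.

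For a direction in the weak span, replacing $z$ by $y$ changes the kernel of $N_{w_i}$ by $O(\omega^{-1/6}\|w_i\|_2)$ in $L^2$. To see this, condition on an argument where the coupling disagrees and integrate over the other argument. By (5) and (16),
$$N_{w_i}(v)=N_i^0(u)+o(1)$$
for the remaining rows and for the weak axes. Here $N_i^0(u)$ is the statistic of Lemma 5 for the projections of the normal sample on $u$.

Lemma 5 and (16) allow us to apply Lemma 1 to
$$X(u)=\max_i\frac{(N_i^0(u))_+^2}{4B_i\log\omega}.$$

*Step 5: comparison with the identity.* Let $T$ be the complement of $A(\hat U)$, and let $m=|T|$. All sources in $T$ are weak. For every weak axis,
$$\mu_{w_i}(v_k^0)=\mu_{w_i}(e_k)+o(1),\qquad N_i^0(e_k)=O_P(\sqrt{\log n}).$$

If a row $u$ is aligned with a weak axis $e_k$, then $|\pi_v|\le1$ gives $\mu_{w_i}(v)\le\mu_{w_i}(e_k)+o(1)$. Lemma 1 gives $N_i^0(u)\le o_P(\log n)$. Hence $V(u)\le V(e_k)+o_P(\log n)$.

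A free row has a second coordinate of modulus at least $c\lambda^2/\omega$, and that coordinate must be weak. On the support of $w_i^v$ we then have $|\pi_v|\le2\omega^{-1/3}$, so $\mu_{w_i}(v)=o(1)$. Since $(N-B)_+\le N_+^2/(4B)$, Lemma 1 bounds the sum of $V$ over the free rows by $\{\binom m2+o_P(1)\}\log\omega$.

For $k\in T$ with $r_k>0$, Plancherel's theorem and (12) give
$$\mu_{w_k}(e_k)\ge2B_k-\frac{n\kappa_k}2\int_{|t|\le t_k}\min(t^2/t_k^2,\lambda^{-2})\,|\delta_k|^2-o(1).$$
Because $a_k>\lambda^2/\omega$, the integral term is $O(\ell_k\sqrt{\log n}/\lambda)=o(\ell_k)$. So $V(e_k)\ge B_k-o(\ell_k)-o_P(\log n)$. This also holds when $r_k=0$, since $V\ge0$.

Combining these three bounds with (15),
$$0\le\sum_jD(\hat u_j)-\sum_kD(e_k)\le\Big\{\binom m2-\sum_{k\in T}b_k+o_P(1)\Big\}\log\omega .$$
By (1), $m\le1$ with probability tending to one. Every row is then within $C\lambda^2/\omega=n^{-2/(4s+1)+o(1)}$ of its own axis. ∎

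## References

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[2] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks*, vol. 10, 1999.

[3] J. Miettinen, K. Nordhausen, H. Oja, S. Taskinen and J. Virta, "The squared symmetric FastICA estimator," arXiv:1512.05534.

[4] J. Virta, K. Nordhausen and H. Oja, "Joint use of third and fourth cumulants in independent component analysis," arXiv preprint, 2015.

[5] H. G. Landau, "On dominance relations and the structure of animal societies III," *Bull. Math. Biophys.*, vol. 15, 1953.

[6] J. W. Moon, "An extension of Landau's theorem on tournaments," *Pacific J. Math.*, vol. 13, 1963.

[7] P. Tichavský, Z. Koldovský and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Process.*, vol. 54, 2006.

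[8] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," arXiv:1408.0145.

[9] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, 2006.

[10] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156.

[11] A. Sokol, M. H. Maathuis and B. Falkeborg, "Quantifying identifiability in independent component analysis," *Electron. J. Stat.*, vol. 8, 2014.

[12] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," *NeurIPS*, 2020.

[14] M. S. Ermakov, "Minimax detection of a signal in a Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[15] V. M. Zolotarev, *Modern Theory of Summation of Random Variables*. VSP, 1997.

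[16] J. Eriksson and V. Koivunen, "Characteristic-function-based independent component analysis," *Signal Processing*, vol. 83, 2003.

[17] D. Tse and S. Hanly, "Multiaccess fading channels, Part I," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[18] M. A. Arcones and E. Giné, "Limit theorems for U-processes," *Ann. Probab.*, vol. 21, 1993.
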